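\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\vp}{\mathbf p}
\newcommand{\vv}{\mathbf v}
\newcommand{\vu}{\mathbf u}
\newcommand{\va}{\mathbf a}
\newcommand{\vn}{\mathbf n}
\newcommand{\ve}{\mathbf e}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vd}{\mathbf d}
\begin{document}
\title{Long-Horizon Acceleration Obstacles in Crowds: A Square-Root Actuation Bound and Order-Optimal Affine Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collision-avoidance constraint protects a robot team only if the actuators can satisfy it.
Acceleration obstacles (AO) describe the constant accelerations that lead to collision, and the recent Geometric Acceleration Obstacles (GAO) framework replaces each AO by a tight supporting half-plane.
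However, tightness concerns one pair of agents and does not tell how much acceleration a whole crowd needs.
This paper determines the worst-case requirement as a function of the number $N$ of agents, for planar disks in free space with a fixed positive initial clearance and a fixed initial speed bound.
Every such crowd can brake safely with an acceleration independent of $N$.
Nevertheless, once the prediction horizon exceeds a threshold independent of $N$, keeping all pairs outside their \emph{exact} AOs takes acceleration $\Theta(\sqrt N)$.
The lower bound holds with high probability for random velocities on a large grid, and it extends to polynomial inputs of any fixed degree.
Half-planes coordinated through one assignment problem attain this order.
If each half-plane depends only on its pair's relative state, and not on the world frame, the optimal order is $\Theta(N)$.
For the half-planes chosen by GAO, the requirement is unbounded already for three agents, because it grows with the distance to a bystander.
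The results concern feasibility at one control instant, and their constants depend on the clearance.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{R}{eactive} collision avoidance is attractive for large robot teams because it reduces safety to simple constraints between pairs of agents.
The resulting guarantee is conditional: some input within the actuator limits must satisfy all constraints together.
A method therefore scales only if this condition remains attainable as the team grows.

For velocity obstacles~\cite{vo,orca}, zero velocity for every agent is always a collision-free choice.
Acceleration obstacles (AO)~\cite{gonon,stern} account for inertia by testing constant accelerations instead.
They have no such default, since a moving agent cannot stop and remain stopped under a constant acceleration.

Gao et al.~\cite{gao} recently characterized the physical AO boundary in their Geometric Acceleration Obstacles (GAO) framework.
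They derive one supporting half-plane per pair, prove its translational and angular tightness, and simulate up to 1,000 agents.
They also note that their quadratic program (QP) may be infeasible, and they provide a softened fallback.
This leaves open how much of the infeasibility a better construction could remove.
It could stem from the particular half-planes, from choosing them pair by pair, from using half-planes at all, or from the AO itself.

We separate these four causes by measuring the acceleration needed to satisfy the constraints of all pairs.
Throughout, agents are disks in free space with a fixed positive initial clearance and bounded initial speeds.
The lower bounds assume a horizon above a threshold independent of $N$, which includes the infinite horizon of GAO.
Table~\ref{tab:summary} summarizes the three contributions:
\begin{enumerate}
\item \textbf{A square-root bound for exact AOs.}
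A large grid of $N$ agents with random velocities needs acceleration $\Omega(\sqrt N)$, however wide its fixed spacing.
No refinement of the boundary geometry, nonconvex solver, or central coordinator can avoid this.
In $\mathbb R^n$ the bound is $\Omega(N^{1/n})$, also for polynomial inputs of fixed degree.
\item \textbf{Limits of pairwise certificates.}
Every frame-independent planar rule that selects a half-plane from the pair's relative state needs $\Omega(N)$ in the worst case.
The GAO rule has no finite worst-case bound for three agents.
\item \textbf{Order-optimal affine certificates.}
Coordinated half-planes need only $O(\sqrt N)$, and a radial pairwise rule needs only $O(N)$.
Both lower bounds are thus sharp in $N$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Worst-Case Acceleration for $N$ Planar Agents at Fixed Clearance and Speed, With a Sufficiently Long Horizon}
\label{tab:summary}
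\begin{tabular}{lll}
\toprule
\textbf{Requirement} & \textbf{Acceleration} & \textbf{Result}\\
\midrule
Safety, with braking allowed & $O(1)$ & Eq.~\eqref{eq:braking}\\
Exact AOs & $\Theta(\sqrt N)$ & Thms.~\ref{thm:sqrt}, \ref{thm:coordinated}\\
Best coordinated half-planes & $\Theta(\sqrt N)$ & Thms.~\ref{thm:sqrt}, \ref{thm:coordinated}\\
Best pairwise rule (Def.~\ref{def:rule}) & $\Theta(N)$ & Thms.~\ref{thm:pairwise}, \ref{thm:radial}\\
GAO half-planes, $N\ge3$ & Unbounded & Thm.~\ref{thm:gao}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} defines the acceleration demand of a crowd.
Sections~\ref{sec:exact} and~\ref{sec:pairwise} prove the lower bounds for exact AOs and pairwise certificates.
Section~\ref{sec:synthesis} gives the matching constructions, and Section~\ref{sec:conclusion} lists the remaining questions.
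Appendix~\ref{sec:counting} completes the counting argument.

\section{Related Work}
\label{sec:related}

\subsection{Acceleration-Space Collision Avoidance}
Acceleration-velocity obstacles (AVO)~\cite{avo} predict motion under proportional tracking of a target velocity.
Gonon et al.~\cite{gonon} instead predict under constant acceleration and enclose the finite-horizon AO by linear constraints.
Stern and Shiller~\cite{stern} extend AOs to obstacles on general trajectories and apply them to multiple robots.
GAO~\cite{gao} obtains global supports by projecting the relative trajectory onto a fixed normal, a device that we reuse.
These studies describe the constraint imposed by one neighbor.
To our knowledge, no earlier work determines how the acceleration required by a whole system of AOs grows with the team.

\subsection{Feasibility of Multi-Robot Safety Constraints}
Wang et al.~\cite{wang} observe that pairwise barrier constraints can be incompatible and restore feasibility through braking maneuvers.
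Sah and Keshavan~\cite{sah} study exact feasibility tests for multi-robot barrier filters.
Closest to our question, Wu et al.~\cite[Sec.~A.8]{wu} use chains of robots to show that no fixed reduction of the assumed braking capability makes pairwise braking barriers jointly valid for all team sizes.
In their examples, collision is unavoidable.
Every crowd considered here can stop safely, so the obstruction lies in the constraints.

\subsection{Collision-Free Assignments and Counting}
Turpin et al.~\cite{capt} show that assigning goals by minimum total squared distance gives collision-free straight-line motion under suitable separation.
Our coordinated construction applies their exchange argument to accelerations.
Benjamini et al.~\cite{billiards} give bounded, distinct, noncolliding velocities for small disks on an infinite lattice.
Their velocities are free to be chosen, whereas ours are prescribed.

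Our main lower bound uses the Kleitman--Winston algorithm for counting independent sets~\cite{kw}, with a dyadic analysis of the kind described by Samotij~\cite{samotij}.
Deducing an exponential count from a crossing inequality follows the strategy of Ajtai et al.~\cite{acns} for crossing-free graphs.
We prove all the statements that we need.

\section{Problem Formulation}
\label{sec:problem}
We specify the crowds and their constraints, and then define the quantity to be bounded.

\subsection{Crowd Model}
Consider $N\ge2$ agents with dynamics $\ddot\vp_i=\vu_i$ in $\mathbb R^n$, where $n=2$ unless stated otherwise.
Two agents collide when their centers are within distance $R>0$.
Fix a spacing $D>R$ and a speed $V>0$.

\begin{definition}[Crowd]
A crowd is a set of initial states $(\vp_i,\vv_i)$ with $\|\vv_i\|\le V$ and $\|\vp_i-\vp_j\|\ge D$ for $i\ne j$.
\end{definition}

Any deceleration greater than
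\begin{equation}\label{eq:braking}
A_0=\frac{V^2}{D-R}
\end{equation}
stops each agent in a distance less than $(D-R)/2$.
Braking to rest is therefore safe for every crowd and every $N$.

For a pair $(i,j)$ with constant inputs, write $\vp=\vp_i-\vp_j$, $\vv=\vv_i-\vv_j$, and $\va=\vu_i-\vu_j$.
The predicted relative position is $\vp(t;\va)=\vp+\vv t+\tfrac12\va t^2$.
For a horizon $T\in(0,\infty]$, the collision set is
\begin{equation}
\mathcal{CC}_T=\{\va:\|\vp(t;\va)\|\le R\text{ for some }0<t\le T\},
\end{equation}
where $t$ is finite.
The AO of agent $i$ due to agent $j$ is $\vu_j+\mathcal{CC}_T$.

\subsection{Affine Certificates}
\begin{definition}[Certificate and Pairwise Rule]\label{def:rule}
A certificate for $(\vp,\vv)$ is a half-space $\{\va:\vn^\top\va>b\}$, with $\|\vn\|=1$, that is disjoint from $\mathcal{CC}_T$.
A pairwise rule assigns a certificate to each planar state $(\vp,\vv)$ with $\|\vp\|>R$.
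It must be frame-independent: rotating $(\vp,\vv)$ rotates the certificate by the same angle.
\end{definition}

A pairwise rule may be discontinuous and may prefer one passing side.
The next lemma relates certificates to separating lines in the workspace.
Its second part is the projection argument of~\cite{gao}.

\begin{lemma}[Projection]\label{lem:projection}
(i) If $\va$ lies in a certificate with normal $\vn$, then $\vn^\top\vp(t;\va)\ge R$ for $0\le t\le T$.
In particular, $\vn^\top\vp\ge R$.
(ii) Every unit vector with $\vn^\top\vp>R$ defines a certificate for every horizon, with offset
\begin{equation}\label{eq:offset}
b(\vn)=\frac{(\vn^\top\vv)^2}{2(\vn^\top\vp-R)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $0<t\le T$, the acceleration $\va_t=2(R\vn-\vp-\vv t)/t^2$ belongs to $\mathcal{CC}_T$.
Hence $\vn^\top\va>b\ge\vn^\top\va_t$, and $\vn^\top\vp(t;\va)>\vn^\top\vp(t;\va_t)=R$.
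Continuity gives the case $t=0$.
For (ii), if $\vn^\top\va>b(\vn)$, the quadratic $\vn^\top\vp(t;\va)-R$ is positive at $t=0$ and has negative discriminant.
It is therefore always positive.
\end{IEEEproof}

GAO is a pairwise rule with $T=\infty$.
We use only the following two features of it~\cite[Secs.~IV--V]{gao}.
If the ray $\vp+t\vv$, $t\ge0$, enters the open disk of radius $R$, the pair is \emph{approaching}.
GAO then takes the offset~\eqref{eq:offset} and a normal with $\vn^\top\vp>R$, selected by a tuning parameter $\gamma\in(0,1)$.
If $\vv\ne\mathbf0$ and the ray misses the closed disk, the pair is \emph{bypassing}.
GAO then takes $b=0$ and, of the two tangent normals satisfying $\vn^\top\vp=R$, the one with the larger $\vn^\top\vv$.

\subsection{Acceleration Demand}
\begin{definition}[Demand]
Given a constraint for each pair, the demand of a crowd is the infimum of $\max_i\|\vu_i\|$ over constant inputs satisfying all constraints.
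Its supremum over crowds of $N$ agents is denoted by
\begin{itemize}
\item $A_{\mathrm{AO}}(N,T)$ if each $\vu_i-\vu_j$ must avoid its collision set;
\item $A_{\mathrm{aff}}(N,T)$ if it must lie in some certificate;
\item $A_{\Pi}(N,T)$ if it must lie in the certificate selected by the pairwise rule $\Pi$.
\end{itemize}
\end{definition}
By definition, $A_{\mathrm{AO}}\le A_{\mathrm{aff}}\le A_\Pi$.

\begin{remark}[Joint inputs]
An AO controller assumes an acceleration for each neighbor, and its guarantee applies when that assumption is correct.
If the guarantee applies to all agents, their inputs satisfy the joint system above.
Lower bounds on the demand thus hold however the inputs are computed.
\end{remark}

\section{Actuation Bound for Exact Acceleration Obstacles}
\label{sec:exact}
The argument compares two counts.
Over a horizon $T$, about $(VT/R)^n$ initial velocities per agent can be distinguished at spatial resolution $R$.
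At the same resolution, we show that a region of volume $O(N)$ holds only $C^N$ collision-free plans, with $C$ independent of $T$.
For large fixed $T$, most velocity assignments therefore admit no plan that stays near the initial region.
Leaving that region takes a displacement of order $N^{1/n}$.

In this section $n\ge2$, and trajectories are polynomials of degree at most $k\ge2$.
Constant inputs correspond to $k=2$.
We put $q=nk(k+1)$.
The constants $C_1,\dots,C_4$ depend only on $n$ and $k$.

\subsection{Counting Collision-Free Trajectories}
A \emph{cell} is a cube $\vz+[0,1)^n$ with $\vz\in\mathbb Z^n$.
Fix a union of $W$ cells, and let $\mathcal P$ be the set of curves
\begin{equation}
\vx(s)=\sum_{j=0}^k\mathbf c_js^j,\qquad \mathbf c_j\in\mathbb Z^n,
\end{equation}
that stay in this union for $0\le s\le1$.
Uniformly bounded polynomials of degree at most $k$ have bounded coefficients, so $\mathcal P$ is finite.
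Two curves \emph{conflict} if they occupy the same cell at some common time.
In particular, each curve conflicts with itself.
A subset of $\mathcal P$ is \emph{independent} if no two distinct members conflict.

Many curves must share cells at every instant, and few pairs of polynomials can do so at many instants.
Different instants must therefore contribute different conflicts.

\begin{lemma}[Crossing Inequality]\label{lem:crossing}
Let $C_1=(3(k+1)2^k)^{n(k+1)}$, and let $K$ be a positive integer.
If $\mathcal F\subseteq\mathcal P$ and $|\mathcal F|\ge2C_1K^qW$, then some member of $\mathcal F$ conflicts with at least $K|\mathcal F|/(2kW)$ members of $\mathcal F$.
\end{lemma}
\begin{IEEEproof}
Put $M=|\mathcal F|$.
Let $\nu(\vx,\vy)$ count the times $s\in\{1/K,2/K,\dots,1\}$ at which $\vx$ and $\vy$ share a cell.
Applying the Cauchy--Schwarz inequality to the cell occupancies at each time gives
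\begin{equation}\label{eq:cs}
\sum_{\vx,\vy\in\mathcal F}\nu(\vx,\vy)\ge\frac{KM^2}{W}.
\end{equation}

Suppose $\nu(\vx,\vy)>k$.
Each coordinate of $\vy-\vx$ then has magnitude at most $1$ at $k+1$ nodes in $[0,1]$ that are at least $1/K$ apart.
The Lagrange basis polynomials for these nodes have coefficients of magnitude at most $(2K)^k$.
Thus each of the $n(k+1)$ integer coefficients of $\vy-\vx$ has magnitude at most $(k+1)(2K)^k$.
For a fixed $\vx$, there are at most $C_1K^q$ such curves $\vy$.

Let $\Delta$ be the largest number of conflicts of a member of $\mathcal F$ within $\mathcal F$.
The sum in~\eqref{eq:cs} is at most
\begin{equation}
M\bigl(k\Delta+C_1K^{q+1}\bigr)\le Mk\Delta+\frac{KM^2}{2W}.
\end{equation}
Hence $\Delta\ge KM/(2kW)$.
\end{IEEEproof}

The fraction of conflicts guaranteed by Lemma~\ref{lem:crossing} grows as a power of $|\mathcal F|$.
This yields the following count, proved in Appendix~\ref{sec:counting}.

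\begin{theorem}[Trajectory Count]\label{thm:count}
For every $m\ge1$, the number of independent $m$-element subsets of $\mathcal P$ is at most
\begin{equation}
\bigl(C_2\,(W/m)^{q+1}\bigr)^m.
\end{equation}
\end{theorem}

The base depends on the volume per curve and not on the total volume, although curves may cross the entire region.

\subsection{Random Crowds}
We now compare this count with the number of possible initial velocities.

\begin{theorem}[Actuation Lower Bound]\label{thm:sqrt}
There is a constant $C_3$ with the following property. Set
\begin{equation}\label{eq:T0}
T_0=C_3\Bigl(\frac DR\Bigr)^{q+1}\frac RV,\qquad L=DN^{1/n},
\end{equation}
and assume $L\ge VT_0$.
Fix $N$ positions in $[0,L]^n$ at mutual distances at least $D$, for example on a grid.
Draw the velocities independently and uniformly from the ball of radius $V$.

With probability at least $1-2^{-N}$, every choice of polynomial inputs of degree at most $k-2$ with
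\begin{equation}\label{eq:budget}
\|\vu_i(t)\|\le L/T_0^2,\qquad 0\le t\le T_0,
\end{equation}
gives more than $N/4$ disjoint pairs whose predicted trajectories collide by time $T_0$.
In particular, for $n=k=2$, $T\ge T_0$, and $N\ge(VT_0/D)^2$,
\begin{equation}
A_{\mathrm{AO}}(N,T)\ge\frac{D}{T_0^2}\sqrt N.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $m=\lceil N/2\rceil$ and $h=R/((k+2)\sqrt n)$.
Suppose the conclusion fails for some inputs.
Removing a maximal collection of disjoint colliding pairs leaves at least $m$ mutually collision-free agents.
Select $m$ of them.

For each selected agent, round every coefficient of the polynomial $\vp_i(sT_0)/h$ to a nearest integer, and call the result $\vx_i(s)$.
The error in each coordinate is at most $(k+1)/2$ on $[0,1]$.
If $\vx_i$ and $\vx_j$ shared a cell at some time, the two agents would be within $(k+2)h\sqrt n=R$ of each other.
The rounded curves are therefore distinct and independent.

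By~\eqref{eq:budget}, each agent moves at most $VT_0+L/2\le3L/2$.
Since $(k+1)h\le R\le L$, every $h\vx_i$ stays in $[-2L,3L]^n$.
Thus the rounded curves stay in a fixed union of $W\le(5L/h+2)^n\le(6L/h)^n$ cells, and
\begin{equation}\label{eq:volume}
W/m\le2(6D/h)^n.
\end{equation}

Now fix an independent $m$-element set $I$ of curves in these cells.
We bound the probability that $I$ can arise in this way.
The constant coefficient of a curve is compatible with at most one agent, because $h\sqrt n<D$.
So $I$ can arise only if its curves are matched, in a way fixed in advance, to $m$ distinct agents.
The linear coefficient of each curve confines that agent's velocity to a cube of side $h/T_0$.
The ball of radius $V$ contains a cube of side $2V/\sqrt n$, so this has probability at most $(R/(VT_0))^n$.
These $m$ events are independent.

By Theorem~\ref{thm:count} and~\eqref{eq:volume}, a union bound over $I$ shows that the failure probability is at most
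\begin{equation}
\left[C_4\Bigl(\frac DR\Bigr)^{n(q+1)}\Bigl(\frac{R}{VT_0}\Bigr)^n\right]^m
=\Bigl(\frac{C_4}{C_3^n}\Bigr)^m,
\end{equation}
where $C_4=C_2\bigl(2(6(k+2)\sqrt n)^n\bigr)^{q+1}$.
Taking $C_3=(4C_4)^{1/n}$ gives $4^{-m}\le2^{-N}$.
\end{IEEEproof}

For a fixed actuator limit and large $N$, a softened controller must therefore leave a linear number of these constraints violated.
Replacing constant acceleration by constant jerk, or by any other fixed polynomial degree, does not remove the obstruction.

\begin{remark}[Scope]
A horizon assumption is necessary, since zero inputs avoid every AO when $T<(D-R)/(2V)$.
The constants in Theorem~\ref{thm:sqrt} are large and unoptimized, and the exponent in~\eqref{eq:T0} is $13$ for $n=k=2$.
The theorem makes no quantitative claim about teams of 1,000 agents.
It also does not imply that a controller which replans will actually collide.
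\end{remark}

\begin{remark}[Velocity tracking]
AVO predictions are not subject to this bound.
Tracking zero velocity with time constant $(D-R)/(2V)$ moves each agent less than $(D-R)/2$ and uses acceleration at most $2A_0$.
Removing the tracking model thus raises the worst-case requirement from $O(1)$ to $\Omega(\sqrt N)$.
\end{remark}

\section{Actuation Bounds for Pairwise Certificates}
\label{sec:pairwise}
We return to the plane.
Constraints with a common normal add up along a chain of agents.
We construct such a chain for an arbitrary pairwise rule and then give explicit examples for GAO.

\subsection{General Pairwise Rules}
Let $\ve_1,\ve_2$ be the coordinate vectors, and set
\begin{equation}
\mu=\Bigl\lceil\frac DR\Bigr\rceil,\quad
\Lambda=2\mu D,\quad
\rho=\frac R\Lambda<\frac14,\quad
\omega=\frac{\rho^3V}{2}.
\end{equation}
Fix a pairwise rule, a length $\ell\in(R,\Lambda]$, a speed $\sigma>0$, and a unit vector $\vz$.
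By Lemma~\ref{lem:projection}, the normal $\vn$ assigned to $(\ell\ve_1,\sigma\vz)$ satisfies $\vn^\top\ve_1\ge\rho$.
The rotation taking $\vn$ to $\ve_1$ therefore has an angle with cosine at least $\rho$.
Applying it to this state gives a relative state $(\vd,\vw)$ whose assigned normal is $\ve_1$, with
\begin{equation}\label{eq:link}
\|\vd\|=\ell,\quad \ve_1^\top\vd\ge R,\quad
\|\vw\|=\sigma,\quad \vz^\top\vw\ge\rho\sigma.
\end{equation}
We call this state a \emph{link}.
The freedom in $\ell$ keeps the chain separated, and the freedom in $\vz$ keeps its speeds bounded.

\begin{theorem}[Linear Lower Bound]\label{thm:pairwise}
Let $T\ge T_1:=16\Lambda V/\omega^2$.
Every pairwise rule $\Pi$ satisfies
\begin{equation}
A_\Pi(N,T)\ge\frac{\omega^2}{16\Lambda}(N-1).
\end{equation}
This holds even if only pairs initially within distance $\Lambda$ are constrained.
\end{theorem}
\begin{IEEEproof}
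Start with $\vp_1=\vv_1=\mathbf0$, and set $(\vp_{i+1},\vv_{i+1})=(\vp_i+\vd_i,\vv_i+\vw_i)$ for links chosen as follows.

Choose $\ell\in\{2D,4D,\dots,2\mu D\}$ so that $\bigl|\ell-\|\vp_i-\vp_j\|\bigr|\ge D$ for all earlier agents with $i-\mu<j<i$.
Each of these at most $\mu-1$ agents excludes at most one length, so a choice exists.
Agent $i+1$ is then at distance at least $D$ from them and from agent $i$.
For $j\le i-\mu$, \eqref{eq:link} gives $\ve_1^\top(\vp_{i+1}-\vp_j)\ge\mu R\ge D$.

For odd $i$, take $\vz=-\ve_1$ and $\sigma=\rho^2V/2$, so that $\ve_1^\top\vw_i\le-\omega$.
For even $i$, take $\sigma=\rho V$ and $\vz=-\vv_i/\|\vv_i\|$, with $\vz$ arbitrary if $\vv_i=\mathbf0$.
If $i$ is even and $\|\vv_i\|\le V$, then
\begin{equation}
\begin{aligned}
\|\vv_{i+1}\|^2&\le\|\vv_i\|^2-2\rho^2V\|\vv_i\|+\rho^2V^2\\
&\le(1-\rho^2)V^2.
\end{aligned}
\end{equation}
The second inequality follows by convexity from the cases $\|\vv_i\|=0$ and $\|\vv_i\|=V$.
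Thus an even link leaves a speed of at most $(1-\rho^2/2)V$, and the next link raises it to at most $V$.
By induction, the agents form a crowd.

Consider inputs that satisfy the certificates of all links, and put $\alpha_i=\ve_1^\top(\vu_{i+1}-\vu_i)$.
Lemma~\ref{lem:projection} gives
\begin{equation}
\Lambda+(\ve_1^\top\vw_i)t+\tfrac12\alpha_it^2\ge0,\qquad 0\le t\le T_1.
\end{equation}
For odd $i$, taking $t=2\Lambda/\omega\le T_1$ yields $\alpha_i\ge\omega^2/(2\Lambda)$.
For even $i$, taking $t=T_1$ and using $\Lambda\le VT_1$ yields $\alpha_i\ge-4V/T_1=-\omega^2/(4\Lambda)$.
At least half of the $N-1$ links are odd, so
\begin{equation}
2\max_i\|\vu_i\|\ge\sum_{i=1}^{N-1}\alpha_i\ge\frac{\omega^2}{8\Lambda}(N-1).
\end{equation}
Only links were used, and each has length at most $\Lambda$.
\end{IEEEproof}

\subsection{The GAO Rule}
For GAO, a chain can be written down with moderate constants.
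Consider the head-on relative state $(D\ve,-2V\ve)$, where $\|\ve\|=1$, and let $\theta_T=\arccos(R/D)$.
Choose orthonormal axes so that the GAO normal of this state is $\ve_1$ and $\ve=(\cos\theta,\sin\theta)$ with $0\le\theta<\theta_T$.
Since $(D\cos\theta-2R)^2\ge0$, its offset satisfies
\begin{equation}\label{eq:headon}
b_*=\frac{2V^2\cos^2\theta}{D\cos\theta-R}\ge\frac{8V^2R}{D^2}.
\end{equation}
A bypassing certificate has offset zero at every distance, so it cannot absorb any part of $b_*$.

\begin{theorem}[Demand of GAO Certificates]\label{thm:gao}
For every $\gamma\in(0,1)$, the GAO rule has the following properties.
\begin{enumerate}
\item Some crowd of $N$ agents has demand at least $4\lfloor N/2\rfloor V^2R/D^2$, even if only pairs at distance $D$ are constrained.
\item For all sufficiently large $Y$, some crowd consisting of a head-on pair and a third agent, initially at rest at distance $Y$ from their midpoint, has demand at least $2V^2RY/(3D^3)$.
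\end{enumerate}
Consequently, $A_{\mathrm{GAO}}(N,\infty)=\infty$ for every $N\ge3$.
\end{theorem}
\begin{IEEEproof}
For the chain, let $\ve'=(\cos\theta_T,\sin\theta_T)$.
For odd $i$, set $\vv_i=V\ve$ and $\vp_{i+1}=\vp_i+D\ve$.
For even $i$, set $\vv_i=-V\ve$ and $\vp_{i+1}=\vp_i+D\ve'$.
Since $\ve^\top\ve'>0$, all distances are at least $D$.

Each odd link is the head-on state and requires $\ve_1^\top(\vu_{i+1}-\vu_i)>b_*$.
Each even link has the receding state $(D\ve',2V\ve)$, which is bypassing.
Its tangent normals have angles $0$ and $2\theta_T$, and GAO selects the first because $\theta<\theta_T$.
It therefore requires $\ve_1^\top(\vu_{i+1}-\vu_i)>0$.
Summing gives $2\max_i\|\vu_i\|>\lfloor N/2\rfloor b_*$, and~\eqref{eq:headon} proves the first claim.

For the second claim, keep agents $1$ and $2$ with their midpoint at the origin.
Place agent $3$ at rest at $Y\ve_2$.
Since $\cos\theta>0$, the pairs $(1,3)$ and $(2,3)$ are bypassing for large $Y$.
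A tangent normal of either pair satisfies $\vn^\top(\vp_i-Y\ve_2)=R$, so $|\vn^\top\ve_2|\le3D/(2Y)$.
It is thus within $3D/Y$ of $\ve_1$ or $-\ve_1$.
The two tangent normals of a pair become opposite as $Y\to\infty$.
Because $\ve_1^\top\vv_1>0>\ve_1^\top\vv_2$, GAO selects the normal near $\ve_1$ for $(1,3)$ and the normal near $-\ve_1$ for $(2,3)$.

With $A=\max_i\|\vu_i\|$, the three certificates imply
\begin{equation}
\begin{aligned}
\ve_1^\top(\vu_2-\vu_1)&>b_*,\\
\ve_1^\top(\vu_1-\vu_3)&>-6AD/Y,\\
\ve_1^\top(\vu_3-\vu_2)&>-6AD/Y.
\end{aligned}
\end{equation}
Their sum gives $A>b_*Y/(12D)$, and~\eqref{eq:headon} proves the second claim.
Adding agents cannot lower the demand.
\end{IEEEproof}

For example, take $R=0.6\,\mathrm m$, $D=1.2\,\mathrm m$, and $V=1\,\mathrm{m/s}$.
Braking at $1.7\,\mathrm{m/s^2}$ is safe for any number of agents.
The GAO certificates of a six-agent chain already need $5\,\mathrm{m/s^2}$, above the $4\,\mathrm{m/s^2}$ limit of the high-speed platform in~\cite{gao}.

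\section{Certificate Synthesis}
\label{sec:synthesis}
This section attains both lower bounds in order.
The certificates are valid for the infinite horizon, and hence for every finite one.

\subsection{Coordinated Certificates}
Take a cubic grid in acceleration space, centered at the origin, with spacing $g$ and $\lceil N^{1/n}\rceil$ points per side.
Assign distinct grid points $\vu_i^*$ to the agents so as to maximize $\sum_i\vp_i^\top\vu_i^*$.
This is a linear assignment problem, and it does not involve the velocities.
As in~\cite{capt}, exchanging two assignments cannot improve the objective, so
\begin{equation}\label{eq:monotone}
(\vp_i-\vp_j)^\top(\vu_i^*-\vu_j^*)\ge0.
\end{equation}
Let $\ve_{ij}$ and $\vw_{ij}$ be the unit vectors along $\vp_i-\vp_j$ and $\vu_i^*-\vu_j^*$.
We tilt the radial normal toward the assigned relative acceleration:
\begin{equation}\label{eq:tilt}
\vn_{ij}=\frac{\ve_{ij}+\kappa\vw_{ij}}{\|\ve_{ij}+\kappa\vw_{ij}\|},
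\qquad\kappa=\frac{D-R}{D+R}.
\end{equation}

\begin{theorem}[Order-Optimal Affine Certificates]\label{thm:coordinated}
For every crowd in $\mathbb R^n$ and every $g>8A_0D/(D-R)$, the normals~\eqref{eq:tilt} and offsets~\eqref{eq:offset} define certificates that the inputs $\vu_i^*$ satisfy.
Hence, for every $T$,
\begin{equation}
A_{\mathrm{aff}}(N,T)\le\frac{4\sqrt n\,D}{D-R}\,A_0N^{1/n}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:monotone}, $\ve_{ij}^\top\vw_{ij}\ge0$, and the denominator in~\eqref{eq:tilt} lies in $[1,1+\kappa]$.
Therefore
\begin{equation}
\vn_{ij}^\top(\vp_i-\vp_j)\ge\frac{D}{1+\kappa}=\frac{D+R}{2}>R.
\end{equation}
Lemma~\ref{lem:projection} gives a certificate with offset $b_{ij}\le(2V)^2/(D-R)=4A_0$.
Since $\|\vu_i^*-\vu_j^*\|\ge g$,
\begin{equation}
\vn_{ij}^\top(\vu_i^*-\vu_j^*)\ge\frac{\kappa g}{1+\kappa}=\frac{(D-R)g}{2D}>4A_0.
\end{equation}
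Every grid point has norm at most $\tfrac12\sqrt n\,gN^{1/n}$.
Letting $g$ decrease to its bound completes the proof.
\end{IEEEproof}

Theorems~\ref{thm:sqrt} and~\ref{thm:coordinated} show that $A_{\mathrm{AO}}$ and $A_{\mathrm{aff}}$ are both $\Theta(N^{1/n})$ for $T\ge T_0$.
At fixed $D/R$, using half-planes thus costs only a constant factor in the worst-case demand of large crowds.

\begin{remark}[Individual QPs]
Let $\epsilon_{ij}=\vn_{ij}^\top(\vu_i^*-\vu_j^*)-b_{ij}>0$.
Each agent may track its nominal command subject to $\vn_{ij}^\top(\vu_i-\vu_i^*)\ge-\epsilon_{ij}/3$ for all $j\ne i$.
Its QP is feasible whenever its actuator set contains $\vu_i^*$.
Because $\vn_{ji}=-\vn_{ij}$ and $\epsilon_{ji}=\epsilon_{ij}$, the two constraints of a pair together imply its certificate.
\end{remark}

\subsection{Radial Pairwise Certificates}
Without coordination, take $\vn=\vp/\|\vp\|$ and the offset~\eqref{eq:offset}.
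By Lemma~\ref{lem:projection}, this is a pairwise rule, which we call radial.

\begin{theorem}[Order-Optimal Pairwise Rule]\label{thm:radial}
For every $T$, the radial rule satisfies $A_\Pi(N,T)\le(N-1)A_0$.
\end{theorem}
\begin{IEEEproof}
All offsets are at most $2A_0$.
For $c>A_0$, set $\vu_i=c\sum_{l\ne i}\ve_{il}$, so that $\|\vu_i\|\le c(N-1)$.
The gradient of the convex function $\vx\mapsto\|\vx-\vp_l\|$ is monotone.
Thus $\ve_{ij}^\top(\ve_{il}-\ve_{jl})\ge0$ for $l\notin\{i,j\}$, and
\begin{equation}
\ve_{ij}^\top(\vu_i-\vu_j)\ge c\,\ve_{ij}^\top(\ve_{ij}-\ve_{ji})=2c>2A_0.
\end{equation}
Letting $c$ decrease to $A_0$ proves the bound.
\end{IEEEproof}

In particular, the radial rule has demand at most $2A_0$ on the three-agent crowds for which the GAO demand is unbounded.

\section{Conclusion}
\label{sec:conclusion}
We have determined how far GAO certificates can be improved in worst-case acceleration, for planar crowds with fixed clearance, bounded speeds, and a sufficiently long horizon.
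A different pairwise rule lowers the demand from unbounded to $\Theta(N)$, which is optimal among frame-independent pairwise rules.
Coordinating the half-planes lowers it to $\Theta(\sqrt N)$, which is optimal even for exact AOs.
A demand independent of $N$ therefore requires changing the model, for example by shortening the horizon or by including a stopping maneuver in the predictions.

These statements concern feasibility at one instant and do not address closed-loop progress.
Three questions remain:
(1) the sharp dependence of the demand and the horizon threshold on $D/R$;
(2) whether the square-root bound persists when exact AOs are enforced only within a fixed sensing radius;
and (3) whether pairwise rules with a shared compass can have sublinear demand.

\appendices
\section{Proof of the Trajectory Count}
\label{sec:counting}
We encode each independent set by a set of integers using the Kleitman--Winston algorithm~\cite{kw,samotij}.
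Lemma~\ref{lem:crossing} then shows that few of these integers are large.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:count}]
Independent curves start in different cells, so we may assume $m\le W$.
Fix an ordering of $\mathcal P$.
Given an independent $m$-element set $I$, start with $\mathcal F=\mathcal P$ and repeat the following step until $\mathcal F$ is empty.
Select the first curve $\vx\in\mathcal F$ that has the most conflicts within $\mathcal F$.
\begin{itemize}
\item If $\vx\notin I$, delete $\vx$.
\item If $\vx\in I$, record the current size $|\mathcal F|$ and delete every curve that conflicts with $\vx$, including $\vx$.
\end{itemize}
By independence, a member of $I$ is deleted only when it is selected.
The sizes strictly decrease, so the record is a set $Z$ of $m$ positive integers.
Moreover, $Z$ determines $I$: the procedure can be replayed, because the selected curve lies in $I$ exactly when the current size lies in $Z$.

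Let $K_0=\lceil2k(q+1)W/m\rceil$. For $j\ge0$, define
\begin{equation}
M_j=2C_1(2^jK_0)^qW,\qquad\beta_j=\frac{2^jK_0}{2kW}.
\end{equation}
Then $M_{j+1}=2^qM_j$ and $\beta_j\ge2^j(q+1)/m$.
Let $f_j$ be the number of elements of $Z$ in $[M_j,M_{j+1})$.
By Lemma~\ref{lem:crossing} with $K=2^jK_0$, each step recorded in this range deletes at least a fraction $\beta_j$ of $\mathcal F$.
If $f_j\ge1$, it follows that $\beta_j\le1$ and $M_j\le e^{-\beta_j(f_j-1)}M_{j+1}$.
Hence
\begin{equation}\label{eq:fj}
f_j\le1+\frac{q\ln2}{\beta_j}\le\frac{q+1}{\beta_j}\le2^{-j}m.
\end{equation}
The bound $f_j\le2^{-j}m$ also holds when $f_j=0$.

To count the possible records, give each positive integer $r$ the weight
\begin{equation}
\psi(r)=\begin{cases}1,&r<M_0,\\
2^{-(q+1)(j+1)},&M_j\le r<M_{j+1}.\end{cases}
\end{equation}
The total weight is at most $M_0+M_0\sum_{j\ge0}2^{-(j+1)}=2M_0$.
Therefore the sum of $\prod_{r\in Z}\psi(r)$ over all $m$-element sets $Z$ of positive integers is at most
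\begin{equation}
\frac{(2M_0)^m}{m!}\le\Bigl(\frac{2eM_0}{m}\Bigr)^m.
\end{equation}
By~\eqref{eq:fj} and $\sum_{j\ge0}(j+1)2^{-j}=4$, each record contributes at least $2^{-4(q+1)m}$ to this sum.
There are thus at most $(2^{4q+5}eM_0/m)^m$ records.
Finally, $K_0\le4k(q+1)W/m$, which gives the theorem with
$C_2=2^{4q+6}e\,C_1\bigl(4k(q+1)\bigr)^q$.
\end{IEEEproof}

\end{document}
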